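# A Short Proof of Binary Signal Recovery from Structured Biased Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keiper showed that a binary vector in $\mathbb R^N$ with $s$ ones can be recovered stably from about $\min(s,N-s)\log N$ biased partial random circulant or Toeplitz measurements. We give a short proof of this theorem. It uses neither the Hanson–Wright inequality nor any matrix norm, and it quotes only the Hoeffding and Bernstein bounds for sums of independent scalars. Circulant and Toeplitz matrices are treated together, as are exact and noisy data. The error bound comes out in the $\ell_1$-norm and with smaller constants.

**Keywords.** Compressed Sensing, Binary Signals, Circulant Matrices, Dual Certificates, Decoupling

## 1 Introduction

Compressed sensing asks when a vector $x_0\in\mathbb R^N$ can be found from $M<N$ linear measurements
$$y=Ax_0 .$$
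If $x_0\in\{0,1\}^N$, then a vector with few zeros carries as little information as one with few ones. Flinth and Keiper [3] showed that a single convex program exploits both cases, provided the entries of $A$ are independent and have nonzero mean. Keiper [5] extended this to partial random circulant and Toeplitz matrices, whose centered versions are well studied in sparse recovery [7, 9].

The difficulty in [5] is that the same random variable occurs in many entries of $A$. It is handled there by three applications of the Hanson–Wright inequality, each with its own coefficient matrix and norm estimates. We know of no later proof of the theorem.

The proof below rests on two observations. First, two of the three quadratic forms need no probabilistic estimate of their own. Second, the remaining family of quadratic forms controls its own conditional variance, so it can be bounded by solving a linear inequality.

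### 1.1 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $A^*$ for the transpose of $A\in\mathbb R^{M,N}$. The symbol $\mathbf 1$ stands for an all-ones vector or matrix, and $\mathbf 1_S$ for the indicator vector of $S\subset[N]$. The sub-Gaussian norm of a random variable is
$$\|X\|_{\psi_2}=\sup_{p\ge1}p^{-1/2}(\mathbb E|X|^p)^{1/p}.$$
In particular, $\mathbb EX^2\le 2\|X\|_{\psi_2}^2$.

Throughout, $N\ge2$ and $\varepsilon\in(0,1)$. The signal $x_0\in\{0,1\}^N$ is fixed and has $s$ ones, and
$$k=\min(s,N-s).$$

### 1.2 Reconstruction of Binary Signals

Both recovery programs relax $\{0,1\}^N$ to the unit cube. Box-constrained basis pursuit, analyzed in [6, 13], is
$$\min\|x\|_1\quad\text{subject to}\quad Ax=y,\ \ x\in[0,1]^N. \tag{1}$$
Box-constrained least squares, used for this purpose in [3], is
$$\min\|Ax-y\|_2\quad\text{subject to}\quad x\in[0,1]^N. \tag{2}$$
If $x_0$ is the only point of the cube with $Ax=Ax_0$, then it is the unique solution of both programs for $y=Ax_0$.

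### 1.3 Biased Random Matrices

A *biased* matrix has the form
$$A=\mu\mathbf 1+\Phi,\qquad \mu>0, \tag{3}$$
where $\Phi\in\mathbb R^{M,N}$ is random and centered. Kueng and Jung [8] used such a bias to recover nonnegative signals.

In this paper the entries of $\Phi$ are taken from a finite family of independent *generators* $b_u$ with
$$\mathbb Eb_u=0,\qquad \mathbb Eb_u^2=\sigma^2>0,\qquad \|b_u\|_{\psi_2}\le R. \tag{4}$$
This is the sense in which "sub-Gaussian vector" is used in [5]. The generators need not be identically distributed.

Fix any $\Theta\subset[N]$ with $|\Theta|=M$. The *partial circulant* and *partial Toeplitz* matrices have entries
$$\Phi_{r,j}=b_{(j-r)\bmod N}\qquad\text{and}\qquad \Phi_{r,j}=b_{j-r}\qquad(r\in\Theta,\ j\in[N]),$$
respectively. The theorem to be reproved is the following.

**Theorem 1.1 (Theorem 1.4 of [5]).** *Let $A$ be as in (3), with $\Phi$ partial circulant or partial Toeplitz. Suppose that*
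$$M\gtrsim\max\Big(\frac{R^2}{\mu^2},\,\frac{2kR^4}{\sigma^4}\Big)\log\frac N\varepsilon,$$
*with an implied constant depending only on $\sigma$ and $\mu^{-1}$. Then, with probability larger than $1-\varepsilon$, the vector $x_0$ is the unique solution of (1) and (2) for $y=Ax_0$. If also $M\gtrsim(R/\sigma)^{4/3}\log(1/\varepsilon)$, then for $y=Ax_0+n$ with $\|n\|_2\le\eta$ the solution $x_*$ of (2) satisfies*
$$\|x_*-x_0\|_2\le\sqrt{\frac{9\,(16\sigma^2/\mu^2+k)}{M\sigma^2}}\;\eta .$$

### 1.4 Main Result

Only one feature of these matrices enters our argument.

**Definition 1.2.** A random matrix is *non-repeating* if each entry is one of the generators (4), assigned by a deterministic pattern, and no generator occurs twice in a row or twice in a column.

Partial circulant and Toeplitz matrices are non-repeating: once one of $r,j\in[N]$ is fixed, $j-r$ determines the other, even modulo $N$.

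**Theorem 1.3.** *There is an absolute constant $C$ with the following property. Let $A$ be as in (3), with $\Phi$ non-repeating, and suppose that*
$$M\ge C\max\Big(\frac{R^2}{\mu^2},\,\frac{kR^4}{\sigma^4}\Big)\log\frac N\varepsilon . \tag{5}$$
*Put*
$$\kappa=\sqrt{\frac{2\sigma^2/\mu^2+8k}{M\sigma^2}} .$$
*Then, with probability larger than $1-\varepsilon$, all of the following hold.*

*i) Every $x\in[0,1]^N$ satisfies $\|x-x_0\|_1\le\kappa\|A(x-x_0)\|_2$.*

*ii) For $y=Ax_0$, the vector $x_0$ is the unique solution of (1) and of (2).*

*iii) For every $n\in\mathbb R^M$, every solution $x_*$ of (2) with $y=Ax_0+n$ satisfies $\|x_*-x_0\|_1\le\kappa\|n\|_2$.*

Since $\|\cdot\|_2\le\|\cdot\|_1$ and $2\sigma^2/\mu^2+8k\le9(16\sigma^2/\mu^2+k)$, this contains all of Theorem 1.1. The second condition on $M$ in that theorem is not needed.

## 2 Proof of Theorem 1.3

Dividing $A$, $y$ and $n$ by $\sigma$ replaces $(\mu,R,\kappa)$ by $(\mu/\sigma,R/\sigma,\sigma\kappa)$ and changes neither the hypothesis nor the conclusions. We therefore assume $\sigma=1$, so that $2R^2\ge1$.

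We use the dual certificate of Flinth and Keiper [3], with a different constant term. The way it yields an error bound also comes from the proof of their Proposition 3.4. What changes is the verification of the certificate, for which we quote only two scalar bounds.

**Theorem 2.1 (Hoeffding and Bernstein bounds [14]).** *There are absolute constants $C_0,c>0$ such that the following holds with $K=C_0R$. Let $X_1,\dots,X_M$ be independent and centered, with variance $1$ and sub-Gaussian norm at most $R$.*

*i) For all $a\in\mathbb R^M$ we have $\mathbb E\exp(\sum_r a_rX_r)\le\exp(K^2\|a\|_2^2/2)$. Consequently, for $t>0$,*
$$\mathbb P\Big(\Big|\sum_rX_r\Big|>tM\Big)\le2\exp\Big(-\frac{t^2M}{2K^2}\Big).$$

*ii) For $0<t\le1$,*
$$\mathbb P\Big(\Big|\sum_rX_r^2-M\Big|>tM\Big)\le2\exp\Big(-\frac{ct^2M}{R^4}\Big).$$

Part i) is (5.12) of [14] together with independence. Part ii) is Corollary 5.17 of [14] applied to $X_r^2-1$, using Lemma 5.14 there.

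Let $S$ be the support of $x_0$ or its complement, chosen so that $|S|=k$. Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$, and define
$$Q_i=\sum_{j\in S\setminus\{i\}}\langle\phi_i,\phi_j\rangle\quad(i\in[N]),\qquad\quad V=\sum_{j\in S}\big(2\|\phi_j\|_2^2+Q_j\big).$$
The next lemma says that $V$, which is built from the $Q_j$ themselves, acts as a variance for every $Q_i$. Its proof uses Bourgain's random splitting [1], as in [11].

**Lemma 2.2.** *For all $i\in[N]$ and $\lambda\in\mathbb R$,*
$$\mathbb E\exp\big(\lambda Q_i-2\lambda^2K^2V\big)\le1 .$$

*Proof.* Color each generator red or blue by an independent fair coin, and let $\mathbb E_\chi$ denote the average over the coins alone. Write $\phi_j=\phi_j'+\phi_j''$, where $\phi_j'$ keeps the red entries and $\phi_j''$ the blue ones. Put $w=\sum_{j\in S}\phi_j''$.

No generator repeats within a row, so entries in the same row have independent colors. Hence for $j\ne l$,
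$$\mathbb E_\chi\langle\phi_j',\phi_l''\rangle=\mathbb E_\chi\langle\phi_j'',\phi_l''\rangle=\tfrac14\langle\phi_j,\phi_l\rangle .$$
Also $\langle\phi_j',\phi_j''\rangle=0$ and $\mathbb E_\chi\|\phi_j''\|_2^2=\frac12\|\phi_j\|_2^2$. Summing gives
$$Q_i=4\,\mathbb E_\chi\langle\phi_i',w\rangle,\qquad V=4\,\mathbb E_\chi\|w\|_2^2 .$$
By Jensen's inequality,
$$\mathbb E\exp\big(\lambda Q_i-2\lambda^2K^2V\big)\le\mathbb E\,\mathbb E_\chi\exp\big(4\lambda\langle\phi_i',w\rangle-8\lambda^2K^2\|w\|_2^2\big).$$
Condition on the colors and on the blue generators, which fixes $w$. No generator repeats within a column, so the red entries of $\phi_i$ are still independent with their original distributions. By Theorem 2.1 i), the conditional expectation of the exponential on the right is at most $1$. ∎

*Proof of Theorem 1.3.* Put $\delta=1/24$, and let $m_i=M^{-1}\langle\phi_i,\mathbf 1\rangle$ be the mean of the $i$-th column.

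**The good event.** Consider the conditions
$$|m_i|\le\delta\mu\ \text{ and }\ km_i^2\le\delta^2\qquad(i\in[N]), \tag{6}$$
$$\big|\|\phi_j\|_2^2-M\big|\le\delta M\qquad(j\in S), \tag{7}$$
$$k|Q_i|\le\tfrac\delta6\,(V+kM)\qquad(i\in[N]). \tag{8}$$
If $k=0$, then (7) and (8) hold trivially and only (6) needs an estimate.

Each column has independent entries, so Theorem 2.1 applies to (6) and (7). For (8), apply Markov's inequality to Lemma 2.2 with $\lambda=\pm\delta/(12kK^2)$: if (8) fails, then for one of the two signs $\lambda Q_i-2\lambda^2K^2V>|\lambda|\delta M/6$. For a single index, the three failure probabilities are therefore at most
$$2\exp\Big(-\frac{\delta^2M}{2K^2\max(\mu^{-2},k)}\Big),\qquad 2\exp\Big(-\frac{c\delta^2M}{R^4}\Big),\qquad 2\exp\Big(-\frac{\delta^2M}{72kK^2}\Big). \tag{9}$$
By (5) and $R^2\le2R^4$, each bound that is needed is at most $2(\varepsilon/N)^4$ once $C$ is large enough. The total failure probability is at most $6N(\varepsilon/N)^4<\varepsilon$.

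From now on we assume (6)–(8). The rest of the proof is deterministic.

**Estimation of $Q_i$.** We claim that $q=\max_i|Q_i|$ is at most $\delta M$. If $k=0$, then $q=0$. Otherwise (7) gives $V\le k(4M+q)$, so (8) yields
$$q\le\tfrac\delta6(5M+q)\le\tfrac56\delta M+\tfrac16q, \tag{10}$$
and the claim follows.

Let $z=\sum_{j\in S}\phi_j$. Since $\langle z,\phi_i\rangle=\mathbf 1_S(i)\|\phi_i\|_2^2+Q_i$, we obtain
$$\big|\langle z,\phi_i\rangle-M\mathbf 1_S(i)\big|\le2\delta M\qquad(i\in[N]). \tag{11}$$

**The certificate.** Let $\bar z=\sum_{j\in S}m_j$, which is the mean of the entries of $z$, and set
$$\nu=z-\bar z\,\mathbf 1-\frac1{2\mu}\mathbf 1 .$$
Then $\mu\langle\nu,\mathbf 1\rangle=-M/2$, and so
$$(A^*\nu)_i=-\frac M2+\langle z,\phi_i\rangle-M\bar z\,m_i-\frac{Mm_i}{2\mu}.$$
By (6),
$$|\bar z\,m_i|\le k\max_jm_j^2\le\delta^2\qquad\text{and}\qquad\frac{|m_i|}{2\mu}\le\frac\delta2 . \tag{12}$$
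Together with (11), this shows that $(A^*\nu)_i$ lies within $3\delta M=M/8$ of $M(\mathbf 1_S(i)-\frac12)$. Thus
$$(A^*\nu)_i\ge\tfrac38M\quad(i\in S),\qquad\quad(A^*\nu)_i\le-\tfrac38M\quad(i\notin S). \tag{13}$$

The vector $z-\bar z\mathbf 1$ is the orthogonal projection of $z$ onto $\mathbf 1^\perp$. Using (11) once more,
$$\|\nu\|_2^2\le\|z\|_2^2+\frac M{4\mu^2}=\sum_{j\in S}\langle z,\phi_j\rangle+\frac M{4\mu^2}\le M\Big(\frac{13k}{12}+\frac1{4\mu^2}\Big)\le\Big(\frac38M\kappa\Big)^2. \tag{14}$$
The last step holds because $(\frac38M\kappa)^2=M\big(\frac{9k}8+\frac9{32\mu^2}\big)$.

**Conclusion.** Let $x\in[0,1]^N$. Put $h=x_0-x$ if $S$ is the support of $x_0$, and $h=x-x_0$ otherwise. In both cases $h\ge0$ on $S$ and $h\le0$ off $S$. By (13) and (14),
$$\tfrac38M\|h\|_1\le\langle A^*\nu,h\rangle=\langle\nu,Ah\rangle\le\tfrac38M\kappa\,\|Ah\|_2 .$$
This is Part i). In particular, $x_0$ is the only point of the cube with $Ax=Ax_0$, which gives Part ii).

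For Part iii), put $d=A(x_*-x_0)$. The cube is convex and contains $x_0$, so optimality of $x_*$ gives
$$0\le\langle Ax_*-y,\,A(x_0-x_*)\rangle=\langle n,d\rangle-\|d\|_2^2 .$$
Hence $\|d\|_2\le\|n\|_2$, and Part i) with $x=x_*$ finishes the proof. ∎

**Remark 2.3 (Comparison with [5]).** The Hanson–Wright inequality is applied in [5] to three quantities.

- The product $X_3(i)=\langle z,\mathbf 1\rangle\langle\mathbf 1,\phi_i\rangle$ has the longest estimate there, including a count of coincidences modulo $N$. Here it is the first inequality in (12).
- The squared norm $\|z\|_2^2$ is obtained here by summing (11) over $S$.
- The correlation $X_2(i)=\langle z,\phi_i\rangle$ is handled by (7), Lemma 2.2 and (10).

The last item does not reprove the Hanson–Wright inequality. The proof of that inequality in [11], like the recent ones in [12, 15], passes to Gaussian variables and diagonalizes a matrix. Both steps are replaced here by the single line (10). Gershgorin's theorem and the embedding of Toeplitz into circulant matrices are no longer needed either.

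The estimates displayed in the proof in [5] lead to the coefficient $2048$ in front of $k$ in the error bound, rather than the stated $9$. We reach the stated constant through the larger margin in (13) and by using $\|d\|_2\le\|n\|_2$ in place of $\|d\|_2\le2\|n\|_2$.

**Remark 2.4 (Origin of the tools).** An inequality of the shape of Lemma 2.2 is the "canonical assumption" for self-normalized processes of de la Peña, Klass and Lai [2]. Averaging such inequalities by Jensen's inequality is a known device; see for instance [4], where the average is over orderings. Bounding a deviation in terms of itself is familiar from Rudelson [10], and is combined with decoupling in [7]. The point specific to our proof is that the averaged variance $V$ is an explicit sum of squared column norms and of the $Q_j$ themselves.

## 3 Outlook and Future Work

The proof uses the structure of $\Phi$ only through Definition 1.2. It therefore also covers partial Hankel matrices, subsampled convolutions on any finite group, and the matrices with independent entries studied in [3].

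It also gives a better dependence on $R/\sigma$ for large $k$. By (9), Theorem 1.3 remains true with (5) replaced by
$$M\ge C\max\Big(\frac{R^2}{\mu^2},\,\frac{kR^2}{\sigma^2},\,\frac{R^4}{\sigma^4}\Big)\log\frac N\varepsilon .$$

Like Theorem 1.1, our result concerns one fixed signal. The experiments in [5] suggest that about $N/2$ structured measurements suffice for any $s$. That question needs a different argument, since our union bound over the columns costs a factor $\log N$.

## References

[1] J. Bourgain, *Random points in isotropic convex sets*, in: Convex Geometric Analysis, MSRI Publ. 34, Cambridge Univ. Press, 1999, 53–58.

[2] V. H. de la Peña, M. J. Klass and T. L. Lai, *Pseudo-maximization and self-normalized processes*, Probab. Surv. 4 (2007); arXiv:0709.2233.

[3] A. Flinth and S. Keiper, *Recovery of binary sparse signals with biased measurement matrices*, arXiv:1801.03381 (2018).

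[4] T. Freidling, *Randomization inference with concentration inequalities*, arXiv:2609.18586 (2026).

[5] S. Keiper, *Recovery of binary sparse signals from structured biased measurements*, arXiv:2006.14835 (2020).

[6] S. Keiper, G. Kutyniok, D. G. Lee and G. E. Pfander, *Compressed sensing for finite-valued signals*, Linear Algebra Appl. 532 (2017).

[7] F. Krahmer, S. Mendelson and H. Rauhut, *Suprema of chaos processes and the restricted isometry property*, Comm. Pure Appl. Math. 67 (2014).

[8] R. Kueng and P. Jung, *Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements*, arXiv:1603.07997 (2016).

[9] H. Rauhut, *Circulant and Toeplitz matrices in compressed sensing*, arXiv:0902.4394 (2009).

[10] M. Rudelson, *Random vectors in the isotropic position*, J. Funct. Anal. 164 (1999).

[11] M. Rudelson and R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013); arXiv:1306.2872.

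[12] M. Skórski, *A sharp Hanson–Wright inequality by diagonal tilting*, arXiv:2612.51047.

[13] M. Stojnic, *Recovery thresholds for $\ell_1$ optimization in binary compressed sensing*, Proc. IEEE Int. Symp. Inform. Theory, 2010.

[14] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in: Compressed Sensing: Theory and Applications, Cambridge Univ. Press, 2012, 210–268; arXiv:1011.3027.

[15] I. Ziemann, *An elementary proof of the Hanson–Wright inequality*, arXiv:2509.00881 (2025).
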